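\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{defn}{\bfseries Definition}
\newtheorem{prop}{\bfseries Proposition}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\LARGE\bf Exact Averaging in Finite Time with Fixed Bistochastic\\ Weights on Sparse and Geometric Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bistochastic digraphs let the agents of a network approach the average of their initial values by a linear iteration. We show that one fixed, nonnegative, bistochastic matrix can deliver the exact average after finitely many steps, with one stored number per node, in three settings. First, if the topology may be chosen, then for every number of nodes $n\ge2$ there is such a matrix with at most eight nonzero entries per row and column that needs at most $3\log_2 n$ steps. This is optimal up to a constant factor. Second, consider a random geometric network in the unit cube of fixed dimension, whose communication radius $r\le1$ is at least a sufficiently large constant times the connectivity radius. With high probability its own links carry such a matrix that needs $\Theta(1/r)$ steps, the order of the diameter. These weights are computed from the node positions. Third, on every connected bidirectional network, $n-1$ steps suffice if nodes up to five hops apart may communicate. Without additional links, exact averaging is impossible on networks with at least three nodes and no cycle of length three or four.
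\end{abstract}

\section{Introduction}

The agents of a distributed system communicate over links that form a digraph, and many of their coordination tasks reduce to computing an average. In the simplest protocol each node stores one number and repeatedly replaces it by a fixed convex combination of the numbers available to it:
\begin{equation}\label{eq:it}
x[k+1]=Wx[k].
\end{equation}
If $W$ is bistochastic and primitive, all values converge to the initial average. Every round is the same, so the protocol needs no round counter and no restart when the data change.

Distributed methods for forming weight-balanced and bistochastic digraphs are proposed in \cite{CH,GC}. A basic question is how fast \eqref{eq:it} can be when the weights are well chosen. The best symmetric weights can be found by convex optimization \cite{XB}, and bounds in terms of vertex expansion are known for both symmetric and general weights \cite{OZ,LTW}. On geometric networks of radius $r$, symmetric weights have a spectral gap of order at most $r^2$ \cite{BGPS}. Translation-invariant weights of bounded degree are also slow on large Abelian groups \cite{CFSZ}. Lifted iterations \cite{DHN,JSS,LDZ} are faster, but they store several numbers per node and converge asymptotically.

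Finite-time averaging is usually obtained by changing the protocol. The nodes may process a history of past values \cite{SH}, or follow a common schedule of different matrices \cite{KG,HSJ}. In particular, schedules of bounded degree and logarithmic length exist for every $n$ \cite{Tak}. For a fixed sparse matrix, the closest earlier result is that of Delvenne, Carli and Zampieri \cite{DCZ}: de Bruijn digraphs of degree $\Delta$ average exactly in $\log_\Delta n$ steps when $n$ is a power of $\Delta$. Their equal weights $1/\Delta$ can work only if $n$ divides a power of $\Delta$, and their links are not geometrically local.

In this paper we remove each of these two restrictions, keeping iteration \eqref{eq:it} and nonnegative bistochastic weights.
\begin{enumerate}
\item For every $n\ge2$, a suitably chosen digraph with at most eight nonzero weights per row and column averages exactly in at most $3\log_2n$ steps. This determines the optimal number of steps, up to a constant factor, for all $n$ and all degree bounds $\Delta\ge8$ (Proposition~\ref{p:sparse}).
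\item Let $n$ nodes be uniformly distributed in $[0,1]^d$, with radius $C_d(\ln n/n)^{1/d}\le r\le1$. With high probability the optimal number of steps for exact averaging is $\Theta(1/r)$ (Proposition~\ref{p:rgg}). The radius required is within a constant factor of that needed for connectivity \cite{Pen}. The weights are computed centrally from the positions.
\item Every connected bidirectional network averages exactly in $n-1$ steps if links of up to five hops are allowed (Proposition~\ref{p:hops}). Additional links cannot be avoided in general (Proposition~\ref{p:obs}).
\end{enumerate}
To the best of our knowledge, fixed bistochastic weights with these properties were not previously known.

Several ingredients have earlier sources. Our one-dimensional building block repeats a running-average sweep, as used in the scheduled schemes of \cite{KG}. For equal masses it is a form of successive over-relaxation with position-dependent factors, which is known to terminate finitely in one dimension \cite{Bra}. Its continuous analogue is the damped string of Castro and Cox \cite{CC}. We also use de Bruijn shift registers \cite{DCZ}, Sekanina's ordering of a tree \cite{Sek}, and Moser's transport method \cite{Mos}, applied scale by scale in the spirit of \cite{AKT}. The new steps are to run the sweep on groups of unequal sizes, and to attach leftover nodes to a product construction without losing exactness.

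Section~\ref{s:not} fixes notation and Section~\ref{s:prob} states the problems. Section~\ref{s:line} gives the building block and treats arbitrary networks. Sections~\ref{s:sparse} and~\ref{s:geo} contain the main results, on sparse digraphs and on geometric networks. Section~\ref{s:comp} compares them with earlier schemes, and Section~\ref{s:con} concludes.

\section{Notation and Preliminaries}\label{s:not}

We write $\one$ for the all-ones vector, $e_i$ for a coordinate vector, and $J_n=\one\one^T/n$. The Kronecker product is $\otimes$, and $|\cdot|$ is the Euclidean norm. A weighted digraph of order $n$ is described by a nonnegative matrix $W=[w_{ji}]$, where $w_{ji}$ is the weight of the link from node $i$ to node $j$. Self-weights are always allowed. Two distinct nodes are \emph{linked by $W$} if $w_{ji}+w_{ij}>0$.

\begin{defn}
A weighted digraph is \emph{weight-balanced} if $W\one=W^T\one$, and \emph{bistochastic} if both sides equal $\one$. The \emph{settling time} of a bistochastic $W$ is
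\[
\kappa(W)=\min\{k\ge0: W^k=J_n\},
\]
with $\kappa(W)=\infty$ if no such $k$ exists.
\end{defn}

After $\kappa(W)$ steps of \eqref{eq:it}, every node holds the average of $x[0]$, whatever $x[0]$ is. The settling time is finite exactly when the eigenvalue $1$ is simple and all other eigenvalues vanish. The geometric rate $-\ln\delta(W)$, where $\delta$ is the second largest eigenvalue modulus as in \cite{CH}, is then infinite.

\begin{defn}
A node $o$ is an \emph{anchor} of a bistochastic $W$ of order $n$ if $(W^k)_{oo}=1/n$ for every $k\ge1$.
\end{defn}

Since $(W\otimes W')^k=W^k\otimes W'^k$, we have
\begin{equation}\label{eq:prod}
\kappa(W\otimes W')\le\max\{\kappa(W),\kappa(W')\},\qquad
\kappa(W^j)\le\lceil\kappa(W)/j\rceil ,
\end{equation}
and a pair of anchors is an anchor of the product.

We use two standard facts \cite{HJ}. If $0\le S\le B$ entrywise, $B$ is irreducible, and the spectral radii agree, then $S=B$. Also, the support of a bistochastic matrix contains a permutation (Birkhoff's theorem).

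\section{Problem Formulation}\label{s:prob}

We seek a bistochastic $W$ with finite settling time, as small as possible, under one of two constraints.
\begin{enumerate}
\item[(i)] The order $n$ and a degree bound $\Delta$ are given. Each row and each column of $W$ may have at most $\Delta$ nonzero entries, including the diagonal one.
\item[(ii)] A bidirectional network is given, and $W$ may link only nodes that can communicate.
\end{enumerate}
In (ii), unlike in \cite{CH}, an available link may receive weight zero in either direction.

\section{Weight Assignment for Ordered Nodes}\label{s:line}

\subsection{Description of the algorithm}

Algorithm~\ref{a:line} acts on a list of nodes with given masses. In later sections a node of mass $m_t$ stands for a group of $m_t$ agents.

\begin{algorithm}
\caption{Weights for an ordered list}\label{a:line}
\textbf{Input:} Masses $m_1\ge m_2\ge\dots\ge m_s>0$.\\
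\textbf{Initialization:} Set $M_t=m_1+\dots+m_t$, and $f_t=M_tm_{t+1}/M_{t+1}$ for $t<s$.\\
\textbf{Assignment:}\\
1) For $1\le t<s$, let \emph{exchange $t$} be the simultaneous update
\[
x_t\leftarrow x_t+\frac{f_t}{m_t}(x_{t+1}-x_t),\qquad
x_{t+1}\leftarrow x_{t+1}+\frac{f_t}{m_{t+1}}(x_t-x_{t+1}).
\]
2) Let $E_{\rm odd}$ and $E_{\rm even}$ be the matrices that perform all odd and all even exchanges, respectively.\\
3) Output $P=E_{\rm even}E_{\rm odd}$.
\end{algorithm}

The idea is that a running average travels from node $1$ to node $s$. Once it has arrived, node $s$ stops changing, and this forces the other nodes to agree with it one after another.

\begin{prop}\label{p:line}
Let $m=(m_1,\dots,m_s)^T$. The output of Algorithm~\ref{a:line} has the following properties.
\begin{enumerate}
\item[(a)] $P\ge0$, $P\one=\one$ and $m^TP=m^T$. Each row and column has at most four nonzero entries, and $P_{tu}=0$ if $|t-u|>2$.
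\item[(b)] $P^{s-1}=\one m^T/M_s$.
\item[(c)] $(P^k)_{ss}=m_s/M_s$ for all $k\ge1$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Assume $s\ge2$, the case $s=1$ being trivial. We have $0<f_t<m_{t+1}\le m_t$. Hence exchange $t$ forms convex combinations, and it conserves $m_tx_t+m_{t+1}x_{t+1}$. Both factors of $P$ are tridiagonal, with at most two nonzero entries per row and column. This proves (a).

For (b), measure time in half-steps. Half-step $\tau\ge1$ leads from time $\tau-1$ to time $\tau$ and performs the exchanges $t\equiv\tau\pmod 2$. Put $a_t=(m_1x_1+\dots+m_tx_t)/M_t$. The value $a_s$ is a constant $\bar x$. Call node $t$ \emph{informed} when $x_t=a_t$. Node $1$ is always informed.

Exchange $t$ gives node $t+1$ the value $(M_tx_t+m_{t+1}x_{t+1})/M_{t+1}$. This equals $a_{t+1}$ if node $t$ was informed. The half-step does not change $a_{t+1}$, because it does not contain exchange $t+1$. Thus
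\begin{equation}\label{eq:inf}
t\text{ informed before exchange }t\ \Longrightarrow\ t+1\text{ informed after it}.
\end{equation}
By induction on $t$, node $t+1$ is informed at all times $\tau\ge t$ with $\tau\equiv t\pmod2$. Node $s$ takes part only in exchange $s-1$, so $x_s=\bar x$ at all times $\tau\ge s-1$.

We now show by induction on $i$ that $x_{s-i}=\bar x$ at all times $\tau\ge s-1+i$. Suppose this holds for some $i\le s-2$, and let $t=s-i-1$. Exchange $t$ occurs in half-steps $s+i+1,s+i+3,\dots$, and none of these changes $x_{t+1}$. Since $f_t>0$, we must have $x_t=x_{t+1}=\bar x$ both before and after each of them. This covers all times $\tau\ge s+i$. At time $2s-2$ all values therefore equal $\bar x$, which is (b).

For (c), start from $x=e_s$. Nodes $1,\dots,s-1$ are informed at time $0$. By \eqref{eq:inf} and induction on $\tau$, every exchange $t$ finds node $t$ informed. So $x_s=\bar x=m_s/M_s$ from the first occurrence of exchange $s-1$ onwards.
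\end{IEEEproof}

The matrix $\diag(m)P$ is weight-balanced. For $s$ unit masses we write $H_s$ for $P$. It is bistochastic, it satisfies $\kappa(H_s)\le s-1$, and node $s$ is an anchor.

\begin{prop}\label{p:hops}
Every connected bidirectional network of order $n$ admits a bistochastic $W$ with $\kappa(W)\le n-1$ that links only nodes at most five hops apart. It has at most four nonzero entries per row and column.
\end{prop}

\begin{IEEEproof}
Traverse a rooted spanning tree depth first. As in \cite{Sek}, list a node of even depth when it is first entered, and a node of odd depth when it is finally left. Use $H_n$ in this order.

Let $u$ be listed before $v$, and let the tree path from $u$ to $v$ ascend $\alpha$ edges and then descend $\beta$ edges. The interior nodes of odd depth on the ascent, and those of even depth on the descent, are listed between $u$ and $v$. Suppose $\alpha,\beta\ge1$. The two runs of interior nodes have lengths $\alpha-1$ and $\beta-1$ and start at the same depth, so one of them starts with its required parity. At least $(\alpha+\beta-3)/2$ nodes are therefore listed in between. If $\alpha\beta=0$, there is a single run of length $\alpha+\beta-1$, and the same bound holds. Nodes linked by $H_n$ have at most one node between them in the list, so $\alpha+\beta\le5$.
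\end{IEEEproof}

\begin{remark}
For unit masses $f_t=t/(t+1)$, which does not depend on $n$. One token traversal therefore suffices to form the weights in a distributed fashion. A path shows that the order $n$ in Proposition~\ref{p:hops} cannot be improved in general.
\end{remark}

The next result shows why asymmetric weights and short cycles are needed.

\begin{prop}\label{p:obs}
Let $W$ be bistochastic of order $n\ge3$ with $\kappa(W)<\infty$, and let $\mathcal G$ be the undirected graph of the pairs linked by $W$.
\begin{enumerate}
\item[(a)] If $W$ is symmetric, then $W=J_n$.
\item[(b)] $\mathcal G$ contains a cycle of length three or four.
\item[(c)] If $\mathcal G$ is bipartite with sides of sizes $n_1,n_2$, then $\kappa(W)\ge\min\{n_1,n_2\}$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
The matrix $W-J_n$ is nilpotent, which gives (a). The spectrum of $W$ also gives $\tr W^k=1$ for all $k\ge1$.

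Suppose (b) fails, and put $S_{ij}=\sqrt{w_{ij}w_{ji}}$. The edges of a closed walk of length at most four form a forest, so the walk uses each equally often in both directions. Hence $\tr S^2=\tr W^2=1$ and $\tr S^4=\tr W^4=1$. Moreover $0\le S\le B=(W+W^T)/2$, so the eigenvalues of the symmetric matrix $S$ lie in $[-1,1]$. The two traces force one of them to have modulus one. As $B$ is irreducible, $S=B$, and so $W$ is symmetric. By (a), $\mathcal G$ is complete, a contradiction.

For (c), let $\sigma$ equal $1$ on one side and $-1$ on the other. Then $\|W\sigma+\sigma\|_1=2\tr W=2$, and so $\|W^k\sigma-(-1)^k\sigma\|_1\le2k$. For $k=\kappa(W)$ the vector $W^k\sigma$ is constant, and the left side is at least $2\min\{n_1,n_2\}$.
\end{IEEEproof}

\subsection{Illustrative Example}

For four unit masses, Algorithm~\ref{a:line} gives
\[
H_4=\frac1{12}\begin{bmatrix}6&6&0&0\\2&2&2&6\\4&4&1&3\\0&0&9&3\end{bmatrix}.
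\]
Starting from $(12,0,0,0)$, iteration \eqref{eq:it} produces $(6,2,4,0)$, then $(4,2,3,3)$, and then $(3,3,3,3)$.

\section{Sparse Bistochastic Digraphs of Every Order}\label{s:sparse}

\subsection{Description of the algorithm}

Algorithm~\ref{a:sparse} divides the nodes into $O(\log n)$ groups whose sizes are powers of two. Algorithm~\ref{a:line} averages across the groups, while a shift register averages within them.

\begin{algorithm}
\caption{Sparse bistochastic matrix formation}\label{a:sparse}
\textbf{Input:} An integer $n\ge2$.\\
\textbf{Initialization:} Set $N=n$ and $\ell=0$.\\
\textbf{Iteration:} While $N\ge4$, choose $c\in\{2,3\}$ with $c\equiv N\pmod2$, create $c$ groups of size $2^\ell$, and replace $(N,\ell)$ by $((N-c)/2,\ell+1)$. When the loop ends, create $N$ groups of size $2^\ell$.\\
\textbf{Assignment:}\\
1) Number the $s$ groups so that their sizes $m_t=2^{\ell_t}$ are nonincreasing, and obtain $P$ from Algorithm~\ref{a:line}.\\
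2) Label the nodes of group $t$ by pairs $(t,\omega)$, where $\omega$ is a binary word of length $\ell_t$.\\
3) For $P_{tu}>0$, let $K_{tu}(\omega,\omega')$ be the probability of obtaining $\omega'$ from $\omega$ as follows: if $\ell_u\ge\ell_t$, append a fair bit; then, if $\ell_u\le\ell_t$, delete the first bit.\\
4) Output the matrix $W$ with entry $P_{tu}K_{tu}(\omega,\omega')$ in row $(t,\omega)$ and column $(u,\omega')$.
\end{algorithm}

The group sizes sum to $n$. Every exponent below the largest occurs at least twice, so $|t-u|\le2$ implies $|\ell_t-\ell_u|\le1$. Step~3 therefore produces a word of the right length. The probabilities serve only to define the entries of $W$, and the resulting protocol is deterministic.

\begin{prop}\label{p:sparse}
For every $n\ge2$, Algorithm~\ref{a:sparse} yields a bistochastic $W$ with at most eight nonzero entries per row and column, and $\kappa(W)\le3\log_2n$. Consequently, for every $\Delta\ge8$, the least settling time $\kappa^*(n,\Delta)$ in problem (i) satisfies
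\[
\frac{\ln n}{\ln\Delta}\le\kappa^*(n,\Delta)\le\left\lceil\frac{18\ln n}{\ln\Delta}\right\rceil .
\]
\end{prop}

\begin{IEEEproof}
Each $K_{tu}$ is row stochastic, has at most two nonzero entries per row and column, and has column sums $m_t/m_u$. By Proposition~\ref{p:line}(a), $W$ is row stochastic with at most eight nonzero entries per row and column. Its column sums are $\sum_tP_{tu}m_t/m_u=1$.

Let $\ell$ be the largest exponent. Then $2\ell+1\le s\le3(\ell+1)$. Also $n\ge\max\{2,\,3\cdot2^\ell-2\}\ge2^{\ell+1}$. Hence $k=s-1$ satisfies $2\ell\le k\le3\log_2n$.

View $W$ as the transition matrix of a Markov chain started at $(t,\omega)$. The group index moves according to $P$. Condition on its path during $k$ steps, ending in group $u$. This fixes the number $A$ of appended bits and the number $D$ of deleted bits, and the appended bits remain independent and fair. We have $A+D\ge k$ and $A-D=\ell_u-\ell_t$. Therefore
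\[
2D\ge k-\ell_u+\ell_t\ge2\ell_t .
\]
All bits of $\omega$ have thus been deleted, and the final word is uniform. By Proposition~\ref{p:line}(b), the entry of $W^k$ in row $(t,\omega)$ and column $(u,\omega')$ is $(P^k)_{tu}/m_u=1/n$.

For $\Delta\ge8$, take $W^j$ with $j=\lfloor\log_8\Delta\rfloor\ge(\log_2\Delta)/6$ and apply \eqref{eq:prod}. Conversely, a row of the $k$th power of any admissible matrix has at most $\Delta^k$ nonzero entries, so $\Delta^k\ge n$ is necessary.
\end{IEEEproof}

\subsection{Illustrative Example}

Take $n=50$, the network size used in the simulations of \cite{CH}. The groups have sizes
\[
16,\ 8,\ 8,\ 4,\ 4,\ 4,\ 2,\ 2,\ 1,\ 1 .
\]
Thus $s=10$, and all nodes hold the exact average after nine steps.

\section{Bistochastic Weights on Geometric Networks}\label{s:geo}

In this section, implicit constants depend only on the dimension $d$.

\subsection{Lattices of arbitrary order}

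Applying \eqref{eq:prod} to $H_{L_1}\otimes\dots\otimes H_{L_d}$ gives the following.

\begin{prop}\label{p:box}
On an $L_1\times\dots\times L_d$ lattice in which nodes at $\ell_\infty$-distance at most two can communicate, there is a bistochastic $W$ with $\kappa(W)\le\max_iL_i-1$.
\end{prop}

This is at most twice the diameter of that network. With nearest-neighbor links only, Proposition~\ref{p:obs}(c) gives $\kappa(W)\ge\lfloor n/2\rfloor$.

An arbitrary $n$ need not factor suitably. The next lemma adds the leftover nodes.

\begin{lemma}\label{l:attach}
Let $Y$ be bistochastic of order $N$, with finite settling time and an anchor $o$. Add $q\ge1$ new nodes, labeled $2,\dots,q+1$. There is a bistochastic $W$ on all $N+q$ nodes with $\kappa(W)\le2\kappa(Y)+q$, for which the new node $q+1$ is an anchor. Besides pairs linked by $Y$, it links only
\begin{itemize}
\item new nodes whose labels differ by at most two, and
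\item the new nodes $2$ and $3$ with $o$, or with nodes linked to $o$ by $Y$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $P$ be the output of Algorithm~\ref{a:line} for the $q+1$ masses $(N,1,\dots,1)$. Its first row is $(1-p,p,0,\dots,0)$ with $p=1/(N+1)$. Put $b=Np\,Ye_o$. Write a state as $(y,x)$, with $y$ on the old nodes and $x$ on the new ones, and define $W$ by
\begin{equation}\label{eq:att}
y^+=Yy+(x_2-y_o)\,b,\qquad
x_t^+=P_{t1}y_o+\sum_{u\ge2}P_{tu}x_u\quad(t\ge2).
\end{equation}
The entries are nonnegative because $Np<1$, the rows sum to one, and the links are as stated. We have $\one^Tb=Np$ and $m^TP=m^T$. So column $o$ sums to $1-Np+\sum_{t\ge2}P_{t1}=1$, and a new column $u$ sums to $NP_{1u}+\sum_{t\ge2}P_{tu}=1$. The other columns are unchanged, so $W$ is bistochastic.

Let $\mathcal U$ be spanned by the states $(Y^j(b-p\one),0)$, $j\ge0$. Since $o$ is an anchor, $(Y^jb)_o=p$, and these states vanish at $o$. Hence $W$ acts on $\mathcal U$ as $Y$ does. Since $\one^T(b-p\one)=0$, we get $W^{\kappa(Y)}\mathcal U=\{0\}$.

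For $\xi\in\mathbb R^{q+1}$, let $R\xi=(\xi_1\one,\xi_2,\dots,\xi_{q+1})$. From \eqref{eq:att},
\begin{equation}\label{eq:int}
WR\xi-RP\xi=\big((\xi_2-\xi_1)(b-p\one),\,0\big)\in\mathcal U .
\end{equation}
Thus $\mathcal Z=\mathcal U+\operatorname{range}R$ is invariant under $W$. It contains every state whose old part is a combination of $b$ and $\one$.

By \eqref{eq:att}, $W(y,x)-(Yy,0)\in\mathcal Z$ for every state. As $Y^{\kappa(Y)}y$ is constant, every state enters $\mathcal Z$ within $\kappa(Y)$ steps. After $q$ further steps it is a constant vector plus an element of $\mathcal U$, by \eqref{eq:int} and Proposition~\ref{p:line}(b). After $\kappa(Y)$ more steps it is constant, and the constant is the average because $W$ is bistochastic.

Finally, \eqref{eq:int} shows that $W^kR\xi$ and $RP^k\xi$ agree on the new nodes. Taking $\xi=e_{q+1}$ and using Proposition~\ref{p:line}(c) shows that node $q+1$ is an anchor.
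\end{IEEEproof}

\begin{lemma}\label{l:cells}
For each $d$ there is a constant $c_d$ with the following property. For every $n\ge2^d$, the cube $[0,1]^d$ can be partitioned into $n$ boxes of volume $1/n$ and diameter at most $c_dn^{-1/d}$. These boxes are the nodes of a bistochastic $Y$ with $\kappa(Y)\le c_dn^{1/d}$ that links only boxes whose centers are within $c_dn^{-1/d}$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $L\ge2$. Place the integer $i\ge0$ at the site $z_d(i)\in\mathbb Z^d$, where
\[
z_1(i)=i,\qquad z_d(i)=\big(i\bmod L,\ z_{d-1}(\lfloor i/L\rfloor)\big).
\]
We claim that for $n\ge L^{d-1}$ the nodes $0,\dots,n-1$ carry a bistochastic matrix such that
\begin{itemize}
\item linked sites are at $\ell_\infty$-distance at most $d+1$,
\item the settling time is at most $3^{d-1}\Lambda$, where $\Lambda=\max\{L,n/L^{d-1}\}$, and
\item some anchor is within $\ell_\infty$-distance one of the next free site $z_d(n)$.
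\end{itemize}

For $d=1$, take $H_n$. For $d>1$, write $n=LN+q$ with $0\le q<L$, and let $Y'$, with anchor $o'$, be the matrix for $N$ nodes in dimension $d-1$. On the first $LN$ nodes use $H_L\otimes Y'$, with $H_L$ reversed so that its anchor has coordinate $0$. This product has settling time at most $3^{d-2}\Lambda$ and anchor $(0,o')$. If $q=0$, it has the three properties.

If $q\ge1$, apply Lemma~\ref{l:attach} and put the new node $t$ at $(t-2,z_{d-1}(N))$. The site of $o'$ is within distance one of $z_{d-1}(N)$, and the links of $Y'$ have length at most $d$. So the new links have length at most $d+1$. The settling time is at most $2\cdot3^{d-2}\Lambda+L\le3^{d-1}\Lambda$. The new anchor is adjacent to $z_d(n)=(q,z_{d-1}(N))$. This proves the claim.

Now take $L=\lfloor n^{1/d}\rfloor$, so that $L\le\Lambda=n/L^{d-1}\le2^dL$. Cut the cube along the first axis into slabs, one for each value of the first site coordinate, with widths proportional to the numbers of nodes. Cut each slab along the second axis in the same way, and so on. Every node receives a box of volume $1/n$.

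Once the first $j-1$ coordinates are fixed, $\lfloor i/L^{j-1}\rfloor$ ranges over $\{0,\dots,N'-1\}$ for some $N'$ with $|N'-n/L^{j-1}|<1$. If $j<d$, then $N'\ge L^2$, and the fraction of these nodes with $j$th coordinate below $a$ is within $L/N'\le1/L$ of $a/L$. If $j=d$, that fraction is $a/N'$, which is within $1/L$ of $a/\Lambda$. So the box of site $(a_1,\dots,a_d)$ lies within $O(1/L)$ of the point $(a_1/L,\dots,a_{d-1}/L,a_d/\Lambda)$. The bounds on diameters and link lengths follow.
\end{IEEEproof}

\subsection{Random geometric networks}

Let $n\ge2$ nodes be independent and uniform in $[0,1]^d$, and let two nodes communicate when they are within distance $r$. We deform the lattice of Lemma~\ref{l:cells} to follow the fluctuations of the node density. The deformation must stretch distances by only a bounded factor.

\begin{lemma}\label{l:map}
For each $d$ there are constants $C$ and $K$ such that the following holds with probability at least $1-1/n$ whenever $C(\ln n/n)^{1/d}\le r\le1$. There are a $K$-Lipschitz map $T$ of the cube into itself, and a coupling of a uniform point $U$ of the cube with the position $Z$ of a uniformly chosen node, such that $|T(U)-Z|\le r/8$. In addition, some two nodes are at distance at least $1/2$.
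\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the empirical measure of the nodes and $\lambda$ Lebesgue measure on the cube. For $j\ge0$ put $h_j=2^{-j}$. The functions of level $j$ are
\[
\varphi_a(x)=\prod_{i=1}^d\max\{0,1-|x_i-a_i|/h_j\},\qquad a\in h_j\mathbb Z^d\cap[0,1]^d .
\]
Level $-1$ consists of the constant function $1$. The functions of each level sum to one. A function of level $j-1$ satisfies $\varphi_a=\sum_b\varphi_a(b)\varphi_b$, where $b$ runs over level $j$. Define the probability densities
\[
\hat\varphi_a=\varphi_a/\lambda(\varphi_a),\qquad
g_j=\sum_{a\text{ of level }j}\mu(\varphi_a)\hat\varphi_a .
\]
In particular $g_{-1}=1$.

Let $\ell$ be the first level with $2\sqrt d\,h_\ell\le r/8$, and put $\varepsilon_j=2^{-1-(\ell-j)/2}$ for $0\le j\le\ell$. For $a$ of level $j$, the Chernoff bound shows that
\begin{equation}\label{eq:ch}
|\mu(\varphi_a)-\lambda(\varphi_a)|\le\varepsilon_j\lambda(\varphi_a)
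\end{equation}
fails with probability at most $2\exp(-\varepsilon_j^2n\lambda(\varphi_a)/3)$. For $C$ large enough,
\[
\varepsilon_j^2n\lambda(\varphi_a)\ge2^{-d-2}nh_\ell^d\ge9\ln n ,
\]
and the levels $0,\dots,\ell$ contain at most $n$ functions in total. So with probability at least $1-1/n$, inequality \eqref{eq:ch} holds for all of them. Assume it does. Then $1/2\le g_j\le3/2$, and $g_j$ is $O(1/h_j)$-Lipschitz. There is also a node within $r/16$ of every corner of the cube, which gives the last assertion.

Fix $0\le j\le\ell$. With $a$ of level $j-1$ and $b$ of level $j$,
\begin{equation}\label{eq:diff}
g_j-g_{j-1}=\sum_{a,b}(\mu-\lambda)(\varphi_b)\,\varphi_a(b)\,(\hat\varphi_b-\hat\varphi_a).
\end{equation}
Indeed, this holds with $\mu$ in place of $\mu-\lambda$, and the sum vanishes for $\lambda$. Write $\hat\varphi_b=\prod_ip_i(x_i)$ and $\hat\varphi_a=\prod_iq_i(x_i)$ as products of probability densities on $[0,1]$. By telescoping, their difference is the divergence of the field whose $i$th component is
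\[
\prod_{l<i}p_l(x_l)\ \int_0^{x_i}(p_i-q_i)\ \prod_{l>i}q_l(x_l).
\]
This field is tangent to the faces of the cube. If $\varphi_a(b)\ne0$, it is supported within $O(h_j)$ of $b$, has size $O(h_j^{1-d})$, and is $O(h_j^{-d})$-Lipschitz. These supports overlap $O(1)$ times. By \eqref{eq:ch} and \eqref{eq:diff}, $g_j-g_{j-1}=\dv u_j$ for a field $u_j$ that is tangent to the faces, has size $O(\varepsilon_jh_j)$, and is $O(\varepsilon_j)$-Lipschitz.

Following \cite{Mos}, put $\rho_t=(1-t)g_{j-1}+tg_j$ and $v_t=-u_j/\rho_t$ for $0\le t\le1$. Then $\partial_t\rho_t+\dv(\rho_tv_t)=0$, with no flux through the boundary, and $v_t$ is $O(\varepsilon_j)$-Lipschitz. A solution of the continuity equation with Lipschitz velocity is carried by the flow of that velocity \cite[Sec.~8.1]{AGS}. So the time-one flow preserves the cube and maps the density $g_{j-1}$ to $g_j$. By Gr\"onwall's inequality, its Lipschitz constant is $e^{O(\varepsilon_j)}$.

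Let $T$ be the composition of these flows. It maps $\lambda$ to the density $g_\ell$. Its Lipschitz constant is bounded in terms of $d$ alone, because $\sum_j\varepsilon_j<2$.

Finally, given $Z$, choose $a$ of level $\ell$ with probability $\varphi_a(Z)$, and then draw $Z'$ from $\hat\varphi_a$. The point $Z'$ has the law of $T(U)$, and $|Z'-Z|\le2\sqrt d\,h_\ell\le r/8$. The map $T$ is a bijection, so $U=T^{-1}(Z')$ gives the coupling.
\end{IEEEproof}

\begin{prop}\label{p:rgg}
For each $d\ge1$ there is a constant $C_d$ such that the following holds with probability at least $1-1/n$ whenever $C_d(\ln n/n)^{1/d}\le r\le1$. Some bistochastic $W$ that links only nodes within distance $r$ satisfies
\[
\kappa(W)\le C_d/r ,
\]
and every such $W$ satisfies $\kappa(W)\ge1/(2r)$.
\end{prop}

\begin{IEEEproof}
Put $\eta=Kc_dn^{-1/d}$. For $C_d$ large enough, Lemmas~\ref{l:cells} and~\ref{l:map} apply and $r\ge4\eta$. Assume the event of Lemma~\ref{l:map}. The lower bound holds because information must cover a distance of at least $1/2$.

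Let $Q_1,\dots,Q_n$ be the boxes of Lemma~\ref{l:cells}. The numbers $n\Pr(U\in Q_i,\ Z\text{ is node }l)$ form a bistochastic matrix. Birkhoff's theorem gives a bijection between boxes and nodes that uses only its positive entries. Each node is then within $r/8+\eta$ of the image under $T$ of the center of its box.

Transfer $Y$ to the nodes by this bijection, and set $W=Y^j$ with $j=\lfloor r/(4\eta)\rfloor\ge r/(8\eta)$. Two nodes linked by $W$ are at distance at most
\[
j\eta+2(r/8+\eta)\le r .
\]
So one step of $W$ uses only direct links. By \eqref{eq:prod}, $\kappa(W)\le1+8Kc_d^2/r\le C_d/r$ for $C_d$ large enough.
\end{IEEEproof}

\section{Comparisons}\label{s:comp}

\subsection{Designed topologies}

The schedules of \cite{Tak} average exactly in $O(\log n)$ steps for every $n$, and can have smaller degree than our matrices. They require all nodes to switch weights in phase. The de Bruijn matrices of \cite{DCZ} are fixed and attain the lower bound $\log_\Delta n$, but only for special $n$. Proposition~\ref{p:sparse} gives a fixed matrix for every $n$, at the cost of a constant factor.

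\subsection{Given topologies}

On random geometric networks, symmetric weights have a relaxation time of order at least $r^{-2}$ \cite{BGPS}. The location-aided lifted schemes of \cite{LDZ} reach accuracy $\varepsilon$ in $O(r^{-1}\log(1/\varepsilon))$ steps, using several numbers per node. Proposition~\ref{p:rgg} reaches zero error in $O(r^{-1})$ steps with one number per node. The algorithms of \cite{CH,GC} apply more widely than ours, since they form weights distributively on arbitrary strongly connected digraphs. By Proposition~\ref{p:obs}, no method can guarantee a finite settling time in that generality.

\begin{remark}
Exactness presumes exact arithmetic, but errors in the weights accumulate only linearly. If $\widetilde W$ is row stochastic and $k=\kappa(W)$, telescoping gives $\|\widetilde W^k-J_n\|_\infty\le k\|\widetilde W-W\|_\infty$.
\end{remark}

\section{Conclusions and Future Directions}\label{s:con}

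A single nonnegative bistochastic matrix can average exactly, within a constant factor of the minimum time, both on bounded-degree digraphs of every order and on random geometric networks whose radius is a sufficiently large multiple of the connectivity radius. With five-hop links, every connected bidirectional network admits such a matrix with settling time at most $n-1$.

Three questions remain open: the smallest degree bound for which logarithmic settling time is possible for all $n$, the optimal settling time on an arbitrary network with links of bounded hop length, and the distributed formation of the weights in Proposition~\ref{p:rgg}.

\begin{thebibliography}{99}
\bibitem{CH} T. Charalambous and C. N. Hadjicostis, ``Distributed formation of balanced and bistochastic weighted diagraphs in multi-agent systems,'' arXiv:1210.4383, 2012.
\bibitem{GC} B. Gharesifard and J. Cort\'es, ``Distributed strategies for generating weight-balanced and doubly stochastic digraphs,'' \emph{Eur. J. Control}, vol.~18, 2012.
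\bibitem{XB} L. Xiao and S. Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems Control Lett.}, vol.~53, 2004.
\bibitem{OZ} S. Olesker-Taylor and L. Zanetti, ``Geometric bounds on the fastest mixing Markov chain,'' arXiv:2111.05816, 2021.
\bibitem{LTW} L. C. Lau, K. C. Tung, and R. Wang, ``Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues,'' arXiv:2211.09776, 2022.
\bibitem{BGPS} S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{CFSZ} R. Carli, F. Fagnani, A. Speranzon, and S. Zampieri, ``Communication constraints in the average consensus problem,'' \emph{Automatica}, vol.~44, 2008.
\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal, ``Analysis of a nonreversible Markov chain sampler,'' \emph{Ann. Appl. Probab.}, vol.~10, 2000.
\bibitem{JSS} K. Jung, D. Shah, and J. Shin, ``Distributed averaging via lifted Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
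\bibitem{LDZ} W. Li, H. Dai, and Y. Zhang, ``Location-aided fast distributed consensus in wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in \emph{Proc. American Control Conf.}, 2007.
\bibitem{KG} C.-K. Ko and X. Gao, ``On matrix factorization and finite-time average-consensus,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2009.
\bibitem{HSJ} J. M. Hendrickx, G. Shi, and K. H. Johansson, ``Finite-time consensus using stochastic matrices with positive diagonals,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{Tak} Y. Takezawa, R. Sato, H. Bao, K. Niwa, and M. Yamada, ``Beyond exponential graph: Communication-efficient topologies for decentralized learning via finite-time convergence,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{DCZ} J.-C. Delvenne, R. Carli, and S. Zampieri, ``Optimal strategies in the average consensus problem,'' \emph{Systems Control Lett.}, vol.~58, 2009.
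\bibitem{Pen} M. Penrose, \emph{Random Geometric Graphs}. Oxford Univ. Press, 2003.
\bibitem{Bra} P. H. Brazier, ``An optimum SOR procedure for the solution of elliptic partial differential equations with any domain or coefficient set,'' \emph{Comput. Methods Appl. Mech. Engrg.}, vol.~3, 1974.
\bibitem{CC} C. Castro and S. J. Cox, ``Achieving arbitrarily large decay in the damped wave equation,'' \emph{SIAM J. Control Optim.}, vol.~39, 2001.
\bibitem{Sek} M. Sekanina, ``On an ordering of the set of vertices of a connected graph,'' \emph{Publ. Fac. Sci. Univ. Brno}, no.~412, 1960.
\bibitem{Mos} J. Moser, ``On the volume elements on a manifold,'' \emph{Trans. Amer. Math. Soc.}, vol.~120, 1965.
\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol.~4, 1984.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}. Cambridge Univ. Press, 1985.
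\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\end{thebibliography}

\end{document}
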